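# The exact worst-case efficiency of Probability Collectives in submodular games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Teams of sensors that choose what to observe [1] and teams of vehicles that choose their targets [2] have to optimize a common reward without a central planner. Such rewards typically have diminishing returns: an agent adds less when more of its teammates are at work. That is, the reward is submodular. It is also monotone if an additional working agent never does harm.

When every agent receives the common reward the problem is a partnership game. Probability Collectives [3] search it by moving each agent's mixed strategy towards a Boltzmann response while the temperature falls. Smyrnakis and Leslie [4] let every agent adapt its own temperature, and used generalised weakened fictitious play [5] to obtain convergence to the set of Nash equilibria. This says little about the reward that is reached. An equilibrium can be worth half of the optimum in a monotone submodular game [6], and almost nothing without monotonicity. It remains to ask how good a solution the algorithm finds, and how much the choice of temperatures can improve it.

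For monotone rewards no polynomial-time method guarantees a fraction above $1-1/e$ unless P = NP [7]. The known methods that reach this fraction were designed to do so. They either replace the objective that the agents follow [8, 9], or accumulate a solution over a fixed horizon, as continuous greedy and its relatives do [10, 11]. Probability Collectives and fictitious play instead use the classical Frank–Wolfe update, which gradually forgets its earlier choices. The best guarantees that we know for this update are $1/2$ for monotone rewards [12] and at most $1/4$ otherwise [13, 14], both proved for general convex domains. The closest analysis of annealing is that of Oveis Gharan and Vondrák [15], who obtain $0.325$ for non-monotone rewards with a centralized local search that also examines auxiliary solutions. Other centralized methods reach $0.401$ [16].

In this paper we determine the worst-case performance of Probability Collectives in nonnegative submodular games in which each agent has an idle action. The worst case is over all numbers of agents and actions.

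- Suppose that the reward is monotone and that each agent is initially idle with probability at least $1-\beta$. With small, square-summable steps of infinite sum and a low initial temperature, the unmodified algorithm of [4] secures, up to an arbitrarily small error, the fraction
$$1-2^{-\beta}e^{-(1-\beta)}$$
of the optimum. From the idle state it reaches $1-1/e-\epsilon$ in $O(n^2/\epsilon^2)$ rounds, where $n$ is the number of agents. So does ordinary fictitious play with a sufficiently heavy idle prior.
- Without monotonicity the fraction is $1-\ln 2\approx0.307$, provided that every non-idle action has small initial probability.
- No choice of nonnegative temperatures improves either constant, even if it is made separately for each agent with full knowledge of the game. The same is true of the whole learning curves that lead to these constants.
- If the algorithm is started hot, with parameters that do not scale with $n$, its guarantees fall to those of an arbitrary equilibrium, namely $1/2$ and $0$.

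The use of a differential inequality comes from [10, 15]. The new steps are to show that forgetting past responses costs nothing, and that the cost of forgetting the initial strategy is paid, up to a sharp critical time, by the reward of that strategy.

## 2 Probability Collectives

Agent $i\in\{1,\dots,n\}$ has a finite action set $S_i$ that contains an idle action $0$. The non-idle actions of all agents are distinct elements of a ground set, and $A(s)$ is the set of those used in the joint action $s$. The game is *submodular* if the reward is $G(s)=f(A(s))$, where $f\ge0$ and the increment $f(a\mid A)=f(A\cup\{a\})-f(A)$ is nonincreasing in $A\not\ni a$. It is *monotone* if these increments are also nonnegative. We fix an optimal joint action $s^*$, and write $O=A(s^*)$ and $G^*=G(s^*)>0$.

Following Vondrák [17], a monotone game has *curvature* $c\in(0,1]$ with respect to the optimum if, for every set $A$,

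$$f(A\cup O)-f(O)+\sum_{a\in A\cap O}f\big(a\mid (A\cup O)\setminus\{a\}\big)\ \ge\ (1-c)f(A). \tag{1}$$

Every monotone game satisfies (1) with $c=1$.

For a product distribution $q=\prod_i q_i$ let

$$F(q)=E_q(G),\qquad g_i(a,q)=E_{q_{-i}}\big[G(a,s_{-i})-G(0,s_{-i})\big].$$

We write $g_i(q)$ for the vector with entries $g_i(a,q)$, and $H$ for Shannon entropy. The Boltzmann response at inverse temperature $b$ is

$$k_i(q,b)(a)\ \propto\ e^{b\,g_i(a,q)}. \tag{2}$$

For $b>0$ it maximizes $\langle v,g_i(q)\rangle+H(v)/b$ over distributions $v$ on $S_i$. For $b=\infty$ it denotes any distribution on the best responses. The algorithm is

$$q_i^{t+1}=(1-\alpha_{t+1})q_i^t+\alpha_{t+1}v_i^t,\qquad v_i^t=k_i(q^t,b_i^t), \tag{3}$$

with steps $0<\alpha_t<1$. Fictitious play with a prior $q^0$ of weight $N$ is the case $b_i^t=\infty$, $\alpha_t=1/(t+N)$.

The temperature rule of [4] is

$$b_i^{t+1}=b_i^t+\gamma\,\frac{r_i-H(q_i^t)}{(b_i^t)^2}, \tag{4}$$

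where $\gamma>0$, and $r_i>\ln|S_i|$ is a constant determined by $|S_i|$. Thus $b_i^t$ increases. Cubing (4) for the lower bound, we have

$$\big((b_i^0)^3+3\gamma(r_i-\ln|S_i|)\,t\big)^{1/3}\ \le\ b_i^t\ \le\ b_i^0+\gamma r_it/(b_i^0)^2. \tag{5}$$

We measure time by the share of the initial strategy that has been forgotten, $p_t=1-\prod_{j\le t}(1-\alpha_j)$. Then

$$q_i^t=(1-p_t)q_i^0+p_t\bar v_i^t,\qquad p_{t+1}-p_t=\alpha_{t+1}(1-p_t), \tag{6}$$

where $\bar v_i^t$ is an average of past responses. If $\sum_t\alpha_t=\infty$ then $p_t\to1$.

Our results are expressed through two curves on $[0,1]$. With $\tau=\ln(1+c)/c<1$, let

$$\varphi_{\beta,c}(p)=\begin{cases}\dfrac{1-e^{-cp}}{c}, & p\le\tau,\\[2mm] \dfrac1c\Big(1-\dfrac{e^{-c(1-\beta)(p-\tau)}}{1+c}\Big), & p\ge\tau,\end{cases}
\qquad
\chi(p)=\begin{cases}2-p-2e^{-p}, & p\le\ln2,\\ 1-\ln2, & p\ge\ln 2.\end{cases} \tag{7}$$

Both are nondecreasing with slope at most one, and

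$$\varphi_{\beta,c}(1)=\frac1c\Big(1-(1+c)^{-\beta}e^{-c(1-\beta)}\Big).$$

For $c=1$ this is the fraction given in the introduction.

## 3 Efficiency of Probability Collectives

A bound that uses only the equilibrium property of the limit cannot exceed $1/2$ on the class of monotone games. The following theorem uses the path that leads to the limit.

**Theorem 1.** *Run (3) in a submodular game with inverse temperatures $b_i^t\in(0,\infty]$ that are nondecreasing in $t$. Suppose that $q_i^0(0)\ge1-\beta$ and $q_i^0(a)\le m$ for all $i$ and all $a\neq0$, where $\beta,m\in[0,1]$. Put*

$$\Delta_t=n^2\sum_{j\le t}\alpha_j^2+\sum_i\frac{2(1+\ln|S_i|)}{b_i^0\,G^*}. \tag{8}$$

*(a) If the game is monotone with curvature $c$, then $F(q^t)\ge\big(\varphi_{\beta,c}(p_t)-4\Delta_t\big)G^*$ for all $t$.*

*(b) In every submodular game, $F(q^t)\ge\big((1-m)\chi(p_t)-4\Delta_t\big)G^*$ for all $t$.*

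*Both bounds also hold when the responses $v_i^j$ are arbitrary distributions, if the second term of (8) is replaced by $\sum_{j<t}\alpha_{j+1}\varepsilon_j/G^*$, where*

$$\varepsilon_j=\sum_i\Big(\max_a g_i(a,q^j)-\langle v_i^j,g_i(q^j)\rangle\Big).$$

*Proof.* Dividing $G$ by $G^*$ and multiplying every $b_i^j$ by $G^*$, we may assume that $G^*=1$, so that $0\le G\le 1$. Fix $t$ and write $\Delta=\Delta_t$. Define

$$Y(q)=\sum_i\max_a g_i(a,q),\qquad U(q)=\sum_i\langle q_i^0,g_i(q)\rangle .$$

These are the total marginal rewards of the best responses and of the initial strategies. Since $g_i(0,q)=0$, every term of $Y$ is nonnegative. We first show that on the time scale $p$ the reward grows at rate at least $Y-U$, up to a small total error. We then bound $Y$ from below and $U$ from above, and integrate.

*The rate of growth.* For $j<t$ let

$$\xi_j=(p_{j+1}-p_j)\big(Y(q^j)-U(q^j)\big)-\big(F(q^{j+1})-F(q^j)\big).$$

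We claim that

$$\sum_{j=j_1}^{j_2}\xi_j\le\Delta\qquad\text{whenever } 0\le j_1\le j_2<t. \tag{9}$$

The function $F$ is multilinear with values in $[0,1]$. Along the segment from $q^j$ to $v^j$ its first derivative is therefore at most $n$ in absolute value, and its second derivative at most $2n^2$. Hence $|F(q^{j+1})-F(q^j)|\le n\alpha_{j+1}$ and

$$F(q^{j+1})-F(q^j)\ge\alpha_{j+1}\sum_i\langle v_i^j-q_i^j,g_i(q^j)\rangle-n^2\alpha_{j+1}^2 . \tag{10}$$

Let $a_i$ be a best response to $q^j$. In (6), replace what is left of the initial strategy by the point mass at $a_i$, to obtain

$$\tilde q_i=(1-p_j)\delta_{a_i}+p_j\bar v_i^j .$$

The past responses cancel in $\tilde q_i-q_i^j$, so

$$\alpha_{j+1}\sum_i\langle\tilde q_i-q_i^j,g_i(q^j)\rangle=(p_{j+1}-p_j)\big(Y(q^j)-U(q^j)\big).$$

Together with (10) this gives

$$\xi_j\le n^2\alpha_{j+1}^2+\alpha_{j+1}\sum_i\langle\tilde q_i-v_i^j,g_i(q^j)\rangle . \tag{11}$$

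The last sum is at most $\varepsilon_j$, which proves (9) for arbitrary responses.

For Boltzmann responses put $T_i^j=1/b_i^j$. The variational property of (2) gives

$$\langle\tilde q_i-v_i^j,g_i(q^j)\rangle\le T_i^j\big[H(v_i^j)-H(q_i^j)\big]+T_i^j\big[H(q_i^j)-H(\tilde q_i)\big]. \tag{12}$$

By concavity, $\alpha_{j+1}[H(v_i^j)-H(q_i^j)]\le H(q_i^{j+1})-H(q_i^j)$. The temperatures are nonincreasing and the entropies lie in $[0,\ln|S_i|]$. Summation by parts therefore shows that the first term of (12) contributes at most $T_i^0\ln|S_i|$ to the sum in (9).

For the second term write $p=p_j$. Concavity gives $H(\tilde q_i)\ge pH(\bar v_i^j)$, and the usual upper bound for the entropy of a mixture gives

$$H(q_i^j)\le(1-p)\ln|S_i|+pH(\bar v_i^j)-p\ln p-(1-p)\ln(1-p).$$

Since $-p\ln p\le1-p$, we obtain

$$\alpha_{j+1}\big[H(q_i^j)-H(\tilde q_i)\big]\le(p_{j+1}-p_j)\big(\ln|S_i|+1-\ln(1-p_j)\big).$$

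The right side is a term in a left Riemann sum of a positive increasing function whose integral over $[0,1]$ is $\ln|S_i|+2$. So the second term of (12) contributes at most $T_i^0(\ln|S_i|+2)$. This proves (9).

*A lower bound on $Y$.* This step is standard [10, 17]. For a joint action $s$ write $A=A(s)$. Submodularity gives

$$f(A\cup O)-f(A)\le\sum_{a\in O\setminus A}f(a\mid A)\le\sum_{i:\,s_i\ne s_i^*}g_i(s_i^*,s). \tag{13}$$

If $s_i=s_i^*\neq0$, then $g_i(s_i^*,s)\ge f\big(s_i^*\mid(A\cup O)\setminus\{s_i^*\}\big)$. In case (a), adding these terms to (13) and using (1) gives $\sum_i g_i(s_i^*,s)\ge1-cG(s)$. Taking expectations, $Y(q)\ge1-cF(q)$.

In case (b) we take expectations in (13). Since $g_i(s_i^*,s)$ does not depend on $s_i$,

$$E_qf(A\cup O)-F(q)\le\sum_i\big(1-q_i(s_i^*)\big)g_i(s_i^*,q)\le Y(q).$$

We now use Lemma 2.2 of [18]: if $h$ is nonnegative and submodular, and a random set $A$ contains each element with probability at most $\rho$, not necessarily independently, then $Eh(A)\ge(1-\rho)h(\emptyset)$. We apply it to $h(A)=f(A\cup O)$. Under $q^j$ we can take $1-\rho=(1-m)(1-p_j)$, by (6).

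Both cases can now be written as

$$Y(q^j)\ge\lambda(p_j)-cF(q^j), \tag{14}$$

where $\lambda\equiv1$ in case (a), while $\lambda(p)=(1-m)(1-p)$ and $c=1$ in case (b).

*Two upper bounds on $U$.* Each $q_i^0$ has mass at most $\beta$ outside the idle action, so

$$U(q)\le\beta Y(q). \tag{15}$$

For the second bound, let $\hat q_i(p)=(1-p)q_i^0+p\delta_0$ and $\theta(p)=U(\hat q(p))$. Making other agents idle can only raise an agent's marginal rewards. A sample from $\hat q(p)$ can be turned into a sample from $\hat q(p')$, for $p'>p$, by making some agents idle. Hence $\theta$ is nondecreasing. By (6), a sample from $q^j$ can be turned into a sample from $\hat q(p_j)$ in the same way. Hence

$$U(q^j)\le\theta(p_j). \tag{16}$$

Moreover $\frac{d}{dp}F(\hat q(p))=-\theta(p)$. Since $F\ge0$, it follows that

$$\int_0^\sigma\theta(u)\,du\le F(q^0)\qquad\text{for all }\sigma\in[0,1]. \tag{17}$$

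*Integration.* Let $\Phi$ be the piecewise linear function on $[0,p_t]$ with $\Phi(p_j)=F(q^j)$. On $(p_j,p_{j+1})$ put

$$\zeta(p)=\frac{\xi_j}{p_{j+1}-p_j}+n\alpha_{j+1}.$$

The first term has a piecewise linear primitive, so its integral over a subinterval is largest when the endpoints are among the $p_j$. By (9) this integral is at most $\Delta$. The second term has total integral at most $n\sum_{j\le t}\alpha_j^2\le\Delta$. If $\omega$ is nondecreasing with values in $[0,1]$, its superlevel sets are intervals, and integrating over the levels gives

$$\int_{p'}^{p}\omega(u)\zeta(u)\,du\le2\Delta\qquad(0\le p'\le p\le p_t). \tag{18}$$

On $(p_j,p_{j+1})$ we have $|\Phi(p)-F(q^j)|\le n\alpha_{j+1}$, $\lambda(p)\le\lambda(p_j)$ and $\theta(p)\ge\theta(p_j)$. The definition of $\xi_j$, together with (14)–(16) and $Y\geq 0$, therefore gives

$$\Phi'\ge\lambda-c\Phi-\theta-\zeta,\qquad \Phi'\ge(1-\beta)(\lambda-c\Phi)-\zeta,\qquad\Phi'\ge-\zeta . \tag{19}$$

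For $p\le\min(\tau,p_t)$ we integrate the first inequality and use (18) with $\omega(u)=e^{c(u-p)}$:

$$\Phi(p)\ge e^{-cp}\int_0^pe^{cu}\lambda(u)\,du+e^{-cp}\Big(F(q^0)-\int_0^pe^{cu}\theta(u)\,du\Big)-2\Delta . \tag{20}$$

The bracket is nonnegative. Indeed, let $\sigma(u)=(e^{cu}-1)/c$. Then $\sigma(u)\ge u$, and $\sigma(p)\le1$ precisely when $p\le\tau$. Since $\theta$ is nondecreasing, (17) gives

$$\int_0^pe^{cu}\theta(u)\,du\le\int_0^p\sigma'(u)\,\theta(\sigma(u))\,du=\int_0^{\sigma(p)}\theta(u)\,du\le F(q^0).$$

The first term of (20) equals $(1-e^{-cp})/c$ in case (a) and $(1-m)(2-p-2e^{-p})$ in case (b). This proves the theorem up to time $\tau$, with error $2\Delta$.

Now let $\tau<p\le p_t$. In case (b) we have $\tau=\ln2$, and the third inequality of (19) gives $\Phi(p)\ge\Phi(\tau)-2\Delta$, as required. In case (a) the function $\varphi=\varphi_{\beta,c}$ solves $\varphi'=(1-\beta)(1-c\varphi)$ on $[\tau,1]$. With $\kappa=c(1-\beta)$, the second inequality of (19) gives

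$$\Phi(p)-\varphi(p)\ge e^{-\kappa(p-\tau)}\big(\Phi(\tau)-\varphi(\tau)\big)-\int_\tau^pe^{\kappa(u-p)}\zeta(u)\,du\ge-4\Delta .$$

Taking $p=p_t$ completes the proof. □

**Corollary 1.** *Let $0<\epsilon<1$ and $\alpha_t=1/(t+N)$ with $N\ge16n^2/\epsilon$, and let every agent start idle. Use either fictitious play, or the rule (4) with $b_i^0\ge32n(1+\ln|S_i|)/(\epsilon G^*)$. Then for all $t\ge2N/\epsilon$,*

$$F(q^t)\ge(1-1/e-\epsilon)\,G^*$$

*in every monotone submodular game, and $F(q^t)\ge(1-\ln2-\epsilon)G^*$ in every submodular game. Every limit point of $q^t$ is a Nash equilibrium that satisfies the same bound.*

*Proof.* Each term of (8) is at most $\epsilon/16$, and $1-p_t=N/(t+N)\le\epsilon/2$. The bounds follow from Theorem 1 with $\beta=m=0$ and $c=1$. By [5], a process of the form (3) in a partnership game converges to the set of Nash equilibria if $\alpha_t\to0$, $\sum_t\alpha_t=\infty$ and $\varepsilon_t\to0$. Here $\varepsilon_t\le\sum_i\ln|S_i|/b_i^t$, which is zero for fictitious play and tends to zero under (4), by (5). □

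Any positive lower bound on $G^*$ can be used to set $b_i^0$. No rounding procedure is needed, since $F(q^t)$ is the expected reward when the agents sample their actions independently.

The last part of Theorem 1 covers Monte Carlo implementations. If every $g_i(a,q^j)$ is estimated to within $\eta G^*$, then $\varepsilon_j\le2n\eta G^*+\sum_i\ln|S_i|/b_i^j$.

From the idle state the argument also extends beyond submodular games, because the second inequality of (19) uses submodularity only through (14). Suppose that $G\geq0$ satisfies a smoothness condition in the sense of Roughgarden [19], namely $\sum_ig_i(s_i^*,s)\ge\lambda G^*-\mu G(s)$ for all $s$, with constants $\lambda,\mu>0$. Integrating that inequality with $\beta=0$ and with $\mu$ in place of $c$ gives

$$F(q^t)\ge\Big(\frac{\lambda}{\mu}\big(1-e^{-\mu p_t}\big)-(1+\mu)\Delta_t\Big)G^*.$$

The limiting constant $\lambda(1-e^{-\mu})/\mu$ is always larger than the usual smoothness bound $\lambda/(1+\mu)$.

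## 4 Choice of the temperature parameters

The bounds of Theorem 1 are best at zero temperature. One might hope to exceed them by cooling slowly, by reheating, or by cooling some agents before others. We show that in the worst case this is impossible.

Let $\pi^\beta$ be the state in which each agent is idle with probability $1-\beta$ and otherwise chooses uniformly from $S_i$. Thus $\pi^0$ is the idle state and $\pi^1$ is the uniform state. In the next theorem each agent may also use its own steps in $[0,1]$, which allows any order of asynchronous updates. In that case $p_t$ denotes the average of the agents' forgotten shares.

**Theorem 2.** *Let $\beta,p\in[0,1]$, $c\in(0,1]$ and $\epsilon>0$.*

*(a) There is a monotone submodular game with curvature $c$ in which every run of (3) from $\pi^\beta$, with arbitrary $b_i^t\in[0,\infty]$ and arbitrary steps, satisfies $F(q^t)\le(\varphi_{\beta,c}(p)+\epsilon)G^*$ whenever $p_t\le p$.*

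*(b) There is a submodular game, with at least $1/\epsilon$ actions per agent, in which every such run satisfies $F(q^t)\le(\chi(p)+\epsilon)G^*$ whenever $p_t\le p$.*

*In particular, for $p=1$ these bounds hold at all times.*

In (b) the start has $m\le\epsilon$, so both parts match Theorem 1.

*Proof.* As in the tight examples for greedy algorithms [20], we use actions that look slightly better than the optimal ones and that reduce their value. We then find a convex set of states that no Boltzmann response can leave.

Non-idle actions are of three types: decoys, fillers, and one good action per agent. For a set $A$, let $x,y,z$ be the numbers of its decoys, fillers and good actions, divided by $n$. Note that $z\le1$. We set $f(A)=\Psi(x,y,z)$ for a continuously differentiable $\Psi$. An increment of $f$ is the integral of a partial derivative of $\Psi$ over a segment of length $1/n$. So $f$ is submodular if every partial derivative is nonincreasing in every variable, and monotone if the partial derivatives are also nonnegative.

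For a state $q$, let $x_i,y_i,z_i$ be the masses that agent $i$ gives to the three types, and let $\bar q=(\bar x,\bar y,\bar z)$ be their averages over the agents. Under $q$, each of $x,y,z$ has variance at most $1/n$. By Chebyshev's inequality and uniform continuity, as $n\to\infty$,

$$F(q)-\Psi(\bar q)\to0,\qquad n\,g_i(a,q)-\partial_a\Psi(\bar q)\to0, \tag{21}$$

uniformly in $q$ and $i$. Here $\partial_a$ is the derivative in the variable that counts the type of $a$. We will choose first a small $\eta>0$, then a large integer $K$, and finally a large $n$.

*The reward for (a).* Define two increasing, concave, continuously differentiable functions on $[0,\infty)$ by

$$R(u)=\begin{cases}\dfrac{u}{1+c},&u\le1,\\[2mm]\dfrac1c\Big(1-\dfrac{e^{-c(u-1)}}{1+c}\Big),&u\ge1,\end{cases}
\qquad
\psi(x)=\int_0^x\Big(\beta+(1-\beta)\max\{(1+c)e^{-cu},1\}\Big)du .$$

Then $1\le\psi'\le1+c$, and $R'=1-cR$ on $[1,\infty)$. The function $\ell(x)=\psi(x)+\beta(1-x)$ is nondecreasing, and direct integration gives

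$$1+c-c\,\ell(x)=\psi'(x)\quad(x\le\tau),\qquad \ell(x)=1+(1-\beta)(x-\tau)\quad(x\ge\tau). \tag{22}$$

In particular $R(\ell(p))=\varphi_{\beta,c}(p)$ when $p\ge\tau$. Set

$$V(x,y)=\begin{cases}\big(1-e^{-c(1+\eta)x}\big)/c,&\text{if }p<\tau,\\ R\big((1+\eta)\psi(x)+y\big),&\text{if }p\ge\tau,\end{cases}
\qquad\Psi(x,y,z)=V+(1-cV)z .$$

In both cases $V(0,0)=0$ and $0\le V<1/c$. The partial derivatives of $V$ lie in $[0,1+\eta]$ and are nonincreasing in both variables. Since

$$\nabla\Psi=\big((1-cz)\,\partial_xV,\ (1-cz)\,\partial_yV,\ 1-cV\big),$$

the function $f$ is monotone and submodular.

The joint action that uses all the good actions has reward $1$, and it is optimal. To see this, note that any joint action has $x+y\le1-z$ and reward $z+(1-cz)V$. If $z\ge\eta/c$, the reward is at most $z+(1-\eta)(1+\eta)(1-z)\le1$. If $z<\eta/c$, it is at most $\eta/c+(1-e^{-c})/c+\eta$, which is less than $1$ for small $\eta$. The left side of (1) equals $(1-c)V+(1-cV)z\ge(1-c)\Psi$, so the game has curvature $c$.

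The essential property of $V$ is that

$$\partial_xV\ge(1+\eta)(1-cV)\quad\text{on}\quad\mathcal T=\{(x,y):\ 0\le x\le 1,\ \beta(1-x)\le y\le1-x\}. \tag{23}$$

For $p<\tau$ this is an identity. For $p\ge\tau$ put $u=(1+\eta)\psi(x)+y$. Then $\partial_xV=(1+\eta)\psi'(x)R'(u)$, and $u\ge\ell(x)$ on $\mathcal T$. If $u\ge1$, then (23) follows from $R'=1-cR$ and $\psi'\ge1$. If $u<1$, then $\ell(x)<1$ and so $x<\tau$. In this case (22) gives

$$1-cV=\frac{1+c-cu}{1+c}\le\frac{\psi'(x)}{1+c}=\psi'(x)R'(u),$$

which is (23) again.

*The invariant set for (a).* Give each agent $K$ decoys and $K^2$ fillers, besides its good action and its idle action. Let $Q$ be the set of states in which every agent has

$$z_i\le3/K,\qquad y_i+\beta x_i\ge\beta(1-3/K). \tag{24}$$

The uniform distribution gives the fillers mass at least $1-2/K$, so $\pi^\beta\in Q$.

For $q\in Q$ the point $\bar q$ is within distance $6/K$ of the compact set $\mathcal T\times\{0\}$. On that set $\partial_x\Psi>\partial_z\Psi>0$, by (23). By continuity and (21), we can choose $K$ and then $n$ so that, throughout $Q$, every decoy is strictly better than both the good action and the idle action.

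At any temperature, a response to a state in $Q$ therefore gives each of these two actions no more weight than it gives each decoy, and hence weight at most $1/K$. The response thus has $z_i\le 1/K$ and $x_i+y_i\ge1-2/K$, so it satisfies (24). The conditions (24) are linear and concern each agent separately. It follows that every run from $\pi^\beta$ stays in $Q$.

If $p_t\le p$, then (6) gives $\bar x\le p+1/K$ and $\bar x+\bar y\le p+\beta(1-p)$. When $p\ge\tau$, we use that $\psi(x)-x$ is nondecreasing with slope at most one to obtain $\psi(\bar x)+\bar y\le\ell(p)+1/K$. When $p<\tau$, the bound on $\bar x$ suffices. In both cases

$$V(\bar x,\bar y)\le\varphi_{\beta,c}(p)+\eta+1/K .$$

Since $\Psi(\bar q)\le V(\bar x,\bar y)+3/K$, part (a) follows from (21).

*Part (b).* Give each agent one decoy, one good action and $K\ge 1/\epsilon$ fillers that have no effect on the reward. Now $x,z\in[0,1]$, and we take

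$$V(x)=\chi(x)+3\eta x,\qquad\Psi=(1-z)V(x)+z(1-x)\ge0 .$$

The function $V$ is increasing, concave and continuously differentiable. Hence

$$\partial_x\Psi=(1-z)V'(x)-z\qquad\text{and}\qquad\partial_z\Psi=1-x-V(x)$$

are nonincreasing in both variables, and $f$ is submodular. The good actions together have reward $1$, so $G^*\ge1$.

From (7) we have $1-x-\chi(x)\le\chi'(x)$ and $0\le\chi'\le1$. Therefore

$$\partial_x\Psi-(1+\eta)\,\partial_z\Psi\ge2\eta-(2+3\eta)z .$$

Let $\delta=K^{-\eta/(1+\eta)}$, and let $Q$ be the set of states with $z_i\le\delta$ for all $i$. It contains $\pi^\beta$. By (21), for large $K$ and $n$ the marginal reward of the decoy exceeds $1+\eta$ times that of the good action throughout $Q$.

Write $w$ for the unnormalized weight (2) of the good action at a finite $b$. The decoy has weight at least $w^{1+\eta}$ and each filler has weight $1$. So the good action receives probability at most

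$$\frac{w}{K+w^{1+\eta}}\le\frac{w}{K^{\eta/(1+\eta)}\,w}=\delta,$$

because the sum of two positive numbers is at least their weighted geometric mean. At $b=\infty$ it receives nothing, since it is worse than the decoy or the idle action. Thus every run from $\pi^\beta$ stays in $Q$.

If $p_t\le p$, then $\bar x\le p+1/K$, and so $\Psi(\bar q)\le\chi(p)+1/K+3\eta+\delta$. Part (b) follows from (21). □

Heat therefore cannot improve the worst case. Our last theorem shows that it can destroy the whole gain over an arbitrary equilibrium, so that the cold start in Corollary 1 cannot be omitted.

**Theorem 3.** *Fix steps with $\sum_t\alpha_t=\infty$. Suppose that the temperature rule ensures $\underline b^t\le b_i^t\le\overline b^{\,t}<\infty$, where $0\le \underline b^t\to\infty$ and the two bounds may depend on the number of actions but not on $n$. Let $c\in(0,1]$ and $\epsilon>0$.*

*(a) There is a monotone submodular game with curvature $c$ and $G^*=1$ in which $\limsup_tF(q^t)\le1/(1+c)+\epsilon$ from every initial state.*

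*(b) There is a submodular game with $G^*=1$ in which $F(q^t)\le\epsilon$ for all $t$, from every initial state $\pi^\beta$.*

By (5), the hypothesis holds for the rule (4) with any fixed $b^0$ and $\gamma$. It also holds for any fixed common schedule of positive temperatures that tends to zero.

*Proof.* For (a), take the game of Theorem 2(a) with $\beta=p=1$. On its invariant set (24) the reward is at most $\varphi_{1,c}(1)+\epsilon=1/(1+c)+\epsilon$. Choose $t_0$ with $1-p_{t_0}\le1/(2K)$. All marginal rewards lie in $[0,2/n]$. So for large $n$ every response before round $t_0$ is within $1/(2K)$ of the uniform distribution in total variation. Each $q_i^{t_0}$ is then within $1/K$ of the uniform distribution, and hence satisfies (24). The run stays in the invariant set from then on.

For (b), let $\delta=\min(\epsilon,1)/2$ and $K\ge1+4e/\delta$. There are $n$ small agents and one large agent. Each has $K$ actions, of which one is special and the others have the same effect as idling. Let $x\in\{0,1\}$ indicate whether the large agent plays its special action, and let $z$ be the fraction of the small agents that play theirs. Set

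$$G=\delta x(1-z)+(1-x)z .$$

This is the cut function of a weighted directed graph, so it is nonnegative and submodular, and $G^*=1$. For a mixed state we use $x$ and $z$ for the corresponding expectations. The special actions have marginal rewards $\delta(1-z)-z$ for the large agent and $(1-(1+\delta)x)/n$ for a small agent.

We show by induction on $t$ that every small agent gives its special action probability at most $\delta/4$. This is true in $\pi^\beta$. While it remains true, the special action of the large agent has marginal reward at least $\delta/2$. Since $\underline b^t\to\infty$, there is a round $t_1$ after which the large agent's response gives that action probability at least $1/(1+\delta/2)$. Since $\sum_t\alpha_t=\infty$, there is a round $t_2$ from which on $x\ge1/(1+\delta)$. Neither round depends on $n$, so we may take $n\ge\max_{t\le t_2}\overline b^{\,t}$.

Up to round $t_2$, the exponent in (2) for a small agent's special action is at most $1$. From round $t_2$ on it is at most $0$. In both cases the response gives that action probability at most $e/(K-1)\le\delta/4$, which completes the induction. Hence $F(q^t)\le\delta+\delta/4\le\epsilon$ for all $t$. □

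The games in Theorems 2 and 3 need more agents and more actions as $\epsilon$ decreases. We have not determined how much a positive temperature can gain when the number of actions is fixed and small.
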